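# Sharp Convergence Rates of the Randomized Block Coordinate Proximal Gradient Method Under Metric Subregularity Without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye, Yuan, Zeng and Zhang proved that the randomized block coordinate proximal gradient method (R-BCPGM) converges linearly in expectation if the subdifferential of the objective is bounded metrically subregular and the iterates stay in a fixed bounded set. We remove the second hypothesis and determine the optimal rates. Suppose that the solution set is the sum of a compact convex set and a convex cone, as it is for every group LASSO problem. Then metric subregularity on the compact part gives an explicit linear rate with high probability, and the expected gap is $O(\exp(-ck^{2/3}))$. The exponent $2/3$ is exact: it is attained by a group LASSO problem with thirteen variables, on which every method that samples the blocks without replacement converges linearly. For general solution sets, we show that bounded metric subregularity gives no improvement on the $o(1/k)$ rate of convex problems.

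**Keywords** Metric subregularity · Randomized block coordinate proximal gradient method · Group LASSO · Unbounded solution set · Motzkin decomposition · Lower bounds

**Mathematics Subject Classification 2010** 90C25 · 90C52 · 49J52 · 49J53

## 1 Introduction

Many models in statistics, and the duals of many constrained problems, have the form

$$\min_x\; F(x):=f(x)+g(x),\qquad g(x):=\sum_{i=1}^N g_i(x_i), \tag{1}$$

where $x=(x_1,\dots,x_N)\in\mathbb R^n$ and $x_i\in\mathbb R^{m_i}$. The following assumption is in force everywhere below.

**Assumption 1** *The functions $f,g_1,\dots,g_N$ are proper, lower semi-continuous (lsc) and convex. Moreover:*

*(i) $f$ is differentiable on an open set containing $\operatorname{dom}g$;*

*(ii) there are $L_i>0$ such that $\|\nabla_if(x)-\nabla_if(y)\|\le L_i\|x-y\|$ whenever $x,y\in\operatorname{dom}g$ differ only in block $i$;*

*(iii) the solution set $\mathcal X$ of (1) is nonempty. The optimal value is denoted by $F^*$.*

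The randomized block coordinate proximal gradient method (R-BCPGM) goes back to Nesterov [12] and to Richtárik and Takáč [13].

---

**Algorithm 1** Randomized block coordinate proximal gradient method.

1. Fix $x^0\in\operatorname{dom}g$ and $\bar c\ge\max_iL_i$.
2. For $k=0,1,2,\dots$, choose numbers $c_i^k\in[L_i,\bar c]$, which may depend on $i_0,\dots,i_{k-1}$. Draw $i=i_k$ uniformly from $\{1,\dots,N\}$, independently of the past. Keep the other blocks and set

$$x_i^{k+1}=\arg\min_v\Big\{\langle\nabla_if(x^k),v-x_i^k\rangle+\frac{c_i^k}{2}\|v-x_i^k\|^2+g_i(v)\Big\}. \tag{2}$$

---

When $f$ is smooth on $\mathbb R^n$ and the step sizes are constant, the iterates converge almost surely and $\mathbb E[F(x^k)-F^*]=o(1/k)$; see Salzo and Villa [15, Theorem 4.9]. Linear rates in expectation are known under strong convexity [9, 12, 13] and under error bounds that hold globally or on a whole level set [8, 10, 11]. More generally, an error bound with a single constant on a set that almost surely contains all iterates is enough [15, Theorem 4.16].

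The error bounds available for nonpolyhedral regularizers, such as the group LASSO [16, 20], need not be uniform on level sets. Ye, Yuan, Zeng and Zhang [18] therefore used *bounded metric subregularity* [19] of $\partial F$: for every bounded set $V$ there is $\kappa_V$ with

$$\operatorname{dist}(x,\mathcal X)\le\kappa_V\operatorname{dist}(0,\partial F(x)),\qquad\forall x\in V. \tag{3}$$

They verified (3) for the group LASSO with $f(x)=h(Ax)+\langle q,x\rangle$, with no compactness assumption on $\mathcal X$ [18, Theorem 4]. Their main convergence result [18, Theorem 1 and Corollary 1] gives a linear rate in expectation under (3), *provided that the iterates are bounded*. The proof needs one ball that contains all sample paths, and the sufficient condition offered for this is level boundedness of $F$ [18, Corollary 2].

This leaves out unbounded solution sets, which occur for instance in dual problems when Slater's condition fails (see Example 1). An unlikely sequence of indices may then carry the iterates far away, to a region where the modulus in (3) is poor. The recent framework of Yang, Jiang, Liu and Yue [17] gives asymptotic almost sure rates under local error bounds, but its nonasymptotic rates in expectation require a global one. To our knowledge, no bound better than $o(1/k)$ was known for the expected gap in this setting, even for the class of group LASSO problems in [18].

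The answer depends on the shape of $\mathcal X$. The relevant condition is

$$\mathcal X=\operatorname{conv}K+C,\qquad K\text{ compact},\quad C\text{ a closed convex cone}. \tag{4}$$

Such sets are called Motzkin decomposable [6]. Every compact convex set has this form, and so does every convex polyhedral set, with $K$ finite. Our contributions are the following.

- Assume (4) and metric subregularity of $\partial F$ at the points of $K$, and nothing about the iterates. We prove that, with probability at least $1-2e^{-t}$,
$$F(x^k)-F^*\le(F(x^0)-F^*)\exp\Big(t-\frac{k}{N(\kappa_0+\kappa_1\sqrt t)}\Big)\quad\text{for all }k,$$
and that the expected gap is $O(\exp(-c(k/N)^{2/3}))$ (Theorem 1). For the group LASSO we express the constants through a Hoffman constant (Theorem 2).

- We construct one group LASSO problem whose expected gap is at least $\exp(-\Lambda k^{2/3})$ for every $k$ (Theorem 3). It shows that the exponent $2/3$ and the factor $\sqrt t$ are both optimal. It also shows that the linear rate in expectation announced for the group LASSO in the introduction of [18] needs a qualification: it holds when $q\in\operatorname{range}A^T$, in particular when $q=0$, but not for all $q$.

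- We show that (4) cannot be dropped. Under (3) alone, the expected gap can exceed $\eta_k/k$ infinitely often, for any prescribed sequence $\eta_k\to0$ (Theorem 4).

Table 1 compares these results with earlier ones.

**Table 1** Expected gap of the R-BCPGM under bounded metric subregularity

| Solution set | Earlier bound | This paper |
|---|---|---|
| compact + subspace | linear, cf. [11, 15, 18] | linear (recovered) |
| compact + cone, e.g., polyhedral | $o(1/k)$ [15] | $\exp(-ck^{2/3})$, attained by a group LASSO problem |
| arbitrary | $o(1/k)$ [15] | $o(1/k)$ cannot be improved |

## 2 Preliminaries

All norms are Euclidean and $s_+:=\max\{s,0\}$. We write

$$\Delta(x):=F(x)-F^*,\qquad\Delta_k:=\Delta(x^k),\qquad\mathcal L:=\{x\mid F(x)\le F(x^0)\},$$

and we exclude the trivial case $\Delta_0=0$. Put $\underline c:=\min_iL_i$ and $\rho:=\sqrt{2\Delta_0/\underline c}$.

Each $x^k$ takes finitely many values, so no question of integrability arises. We use Ville's inequality: a nonnegative supermartingale $\{Z_k\}$ satisfies $\mathbb P(\sup_kZ_k\ge z)\le\mathbb E[Z_0]/z$ for all $z>0$.

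### 2.1 Variational Analysis Background

**Definition 1** For $y\in\mathcal X$, the map $\partial F$ is *metrically subregular* at $(y,0)$ if (3) holds for some neighborhood $V$ of $y$.

Bounded metric subregularity implies this property at every solution.

**Proposition 1** ([1, Theorem 3.3]; see also [18, Proposition 2]) *Let $y\in\mathcal X$. Then $\partial F$ is metrically subregular at $(y,0)$ if and only if there is $\mu>0$ such that $\Delta(x)\ge\mu\operatorname{dist}^2(x,\mathcal X)$ for all $x$ near $y$.*

Whenever $\partial F(x)\ne\emptyset$, the subgradient inequality gives

$$\Delta(x)\le\operatorname{dist}(0,\partial F(x))\operatorname{dist}(x,\mathcal X). \tag{5}$$

We also use Hoffman's error bound [7]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of the violation.

### 2.2 From Pointwise to Bounded Metric Subregularity

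A local growth estimate is usually extended by applying convexity on the segment from $x$ to its projection onto $\mathcal X$; see, e.g., [2]. The next lemma replaces the projection by any point of the exposed face determined by $x$.

**Lemma 1** *Let $K\subseteq\mathcal X$ be compact, and let $\partial F$ be metrically subregular at $(y,0)$ for all $y\in K$. Then there are $\mu,\epsilon>0$ with the following property. If $x\in\mathbb R^n$ has projection $p$ onto $\mathcal X$, and $y\in K$ satisfies $\langle x-p,y-p\rangle=0$, then*

$$\mu\operatorname{dist}^2(x,\mathcal X)\le\max\{1,\|x-y\|/\epsilon\}\,\Delta(x). \tag{6}$$

*Proof* By Proposition 1 and compactness, there are $\mu,\epsilon>0$ such that $\Delta(w)\ge\mu\operatorname{dist}^2(w,\mathcal X)$ whenever $\operatorname{dist}(w,K)\le\epsilon$. We may assume $x\notin\mathcal X$. Put $\theta:=\min\{1,\epsilon/\|x-y\|\}$ and $w:=y+\theta(x-y)$.

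The set $\mathcal X$ lies in the half-space $\{v\mid\langle x-p,v-p\rangle\le0\}$, whereas $\langle x-p,w-p\rangle=\theta\|x-p\|^2$. Hence $\operatorname{dist}(w,\mathcal X)\ge\theta\|x-p\|$. Since $\|w-y\|\le\epsilon$ and $F$ is convex,

$$\mu\theta^2\|x-p\|^2\le\Delta(w)\le\theta\Delta(x).$$

This is (6). □

**Proposition 2** (Growth of the modulus)

*(i) Let $\partial F$ be metrically subregular at $(y,0)$ for all $y\in\mathcal X$. Then on each bounded set one has $\operatorname{dist}^2(x,\mathcal X)\le Q\Delta(x)$ for some $Q$, and (3) holds.*

*(ii) Let (4) hold, and let $\partial F$ be metrically subregular at $(y,0)$ for all $y\in K$. With $\mu,\epsilon$ from Lemma 1 and $R_K:=\max_{y\in K}\|y\|$,*

$$\mu\operatorname{dist}^2(x,\mathcal X)\le\max\{1,(\|x\|+R_K)/\epsilon\}\,\Delta(x),\qquad\forall x\in\mathbb R^n. \tag{7}$$

*In particular, (3) holds with modulus $O(M)$ on the ball $\{\|x\|\le M\}$ as $M\to\infty$, and there are $a,b\ge0$ such that*

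$$\operatorname{dist}^2(x,\mathcal X)\le\big(a+b\|x-x^0\|\big)\Delta(x),\qquad\forall x\in\mathcal L. \tag{8}$$

*(iii) If the cone $C$ in (ii) is a subspace, then (8) holds with $b=0$ for some $a$.*

*Proof* (i) Apply Lemma 1 with $y=p$, taking for $K$ the closure of the projection of the bounded set onto $\mathcal X$. Then use (5).

(ii) The linear function $\langle x-p,\cdot\rangle$ attains its maximum over $\mathcal X$ at $p$. It is therefore nonpositive on $C$, so the same maximum is attained at some $y\in K$. Now (6) gives (7). The bound on the modulus follows from (5), and (8) holds with $a=(1+(\|x^0\|+R_K)/\epsilon)/\mu$ and $b=1/(\mu\epsilon)$.

(iii) The nonempty level set $\mathcal X$ is invariant under translations by $C$, and hence so is $F$ [14, Section 8]. It is thus enough to consider $x\in\mathcal L\cap C^\perp$. For such $x$ we have $\|x\|\le\operatorname{dist}(x,\mathcal X)+R_K$. Inserting this and $\Delta(x)\le\Delta_0$ into (7) bounds $\operatorname{dist}(x,\mathcal X)$, and therefore $\|x\|$, uniformly on $\mathcal L\cap C^\perp$. A second use of (7) completes the proof. □

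The linear growth in (7) does occur.

**Example 1** Let $\nu_1,\nu_2,\nu_3\in\mathbb R^2$ be unit vectors with sum zero, and consider the group LASSO objective

$$F(x)=\tfrac12\|x_1+x_2+x_3\|^2+\sum_{i=1}^3\big(\|x_i\|-\langle\nu_i,x_i\rangle\big).$$

Its solution set is the ray generated by $(\nu_1,\nu_2,\nu_3)$. Let $\nu_i^\perp$ be the rotation of $\nu_i$ by $\pi/2$. At $x_i=t\nu_i+\nu_i^\perp$ with $t>0$,

$$\operatorname{dist}(x,\mathcal X)=\sqrt3,\qquad\Delta(x)\le\frac{3}{2t},\qquad\|\nabla F(x)\|\le\frac{\sqrt3}{t}.$$

So the order $O(M)$ of the modulus is optimal, and (8) cannot hold with $b=0$.

This $F$ is the dual objective for projecting the origin onto the intersection of the unit discs $B_i$ centered at $-\nu_i$. The discs meet only at $0$, and they are linearly regular because $\max_i\operatorname{dist}(v,B_i)\ge\max_i\langle\nu_i,v\rangle\ge\|v\|/2$. Hence linear regularity does not imply quadratic growth of the dual on its level sets, contrary to a conjecture stated after Theorem 3 in the preprint version of [11].

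## 3 Convergence Rates Without Bounded Iterates

We first estimate the probability that the R-BCPGM ever leaves a given ball. We then combine this estimate with (8), and finally compare with sampling without replacement.

### 3.1 The Probability of Leaving a Ball

The following one-step estimates are standard; cf. [8, 9, 13].

**Lemma 2** *Let $x\in\operatorname{dom}g$, $c_i\in[L_i,\bar c]$ and $\|v\|_c^2:=\sum_ic_i\|v_i\|^2$. Let $x^{[i]}$ be the result of the update (2) of block $i$ at $x$, let $d_i:=x_i^{[i]}-x_i$, and let $D_i:=F(x)-F(x^{[i]})$. Then:*

*(i) $D_i\ge\frac{c_i}2\|d_i\|^2$;*

*(ii) $\sum_iD_i\ge F(x)-F(y)+\frac12\|x+d-y\|_c^2-\frac12\|x-y\|_c^2$ for all $y\in\operatorname{dom}g$;*

*(iii) if $\operatorname{dist}^2(x,\mathcal X)\le Q\Delta(x)$ with $Q\ge0$, then $\Delta(x)\le2(1+\bar cQ)\sum_iD_i$.*

*Parts (i) and (ii) do not use Assumption 1(iii).*

*Proof* The function

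$$\psi_i(v):=\langle\nabla_if(x),v-x_i\rangle+\tfrac{c_i}2\|v-x_i\|^2+g_i(v)-g_i(x_i)$$

is $c_i$-strongly convex with minimizer $x_i+d_i$. Assumption 1(ii) gives $-D_i\le\psi_i(x_i+d_i)$. Hence

$$D_i\ge-\psi_i(v)+\tfrac{c_i}2\|x_i+d_i-v\|^2\quad\text{for all }v.$$

The choice $v=x_i$ gives (i). Taking $v=y_i$, summing over $i$ and using the convexity of $f$ gives (ii).

For (iii), let $p$ be the projection of $x$ onto $\mathcal X$ and $\theta:=1/(1+\bar cQ)$. With $y=x+\theta(p-x)$, part (ii) yields $\sum_iD_i\ge(\theta-\frac12\bar cQ\theta^2)\Delta(x)\ge\frac\theta2\Delta(x)$. □

By (i), all iterates lie in $\mathcal L$. We also need an elementary inequality, which is proved in the Appendix.

**Lemma 3** *If $\nu,v\in\mathbb R^N$, $\|\nu\|\le1$ and $v\ne0$, then*

$$\sum_{i=1}^N\exp\Big(\nu_iv_i-v_i^2-\frac{v_i^2}{\|v\|}\Big)\le N.$$

The proof of part (ii) below combines two known devices. One is the square root of the gap, which controls path length in Kurdyka–Łojasiewicz arguments [3]. The other is an exponential supermartingale compensated by squared increments [4]. The resulting bound does not depend on $N$ and allows variable step sizes.

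**Proposition 3** (Exit probability) *Let $R>0$ and $Q\ge0$ be such that $\operatorname{dist}^2(x,\mathcal X)\le Q\Delta(x)$ for all $x\in\mathcal L$ with $\|x-x^0\|\le R$. Put $\kappa:=2(1+\bar cQ)$ and $\tau:=\inf\{k\mid\|x^k-x^0\|>R\}$. Then:*

*(i) $Z_k:=e^{k/(N\kappa)}\Delta_k\mathbf 1_{\{k<\tau\}}$ is a supermartingale;*

*(ii) $\mathbb P(\tau<\infty)\le\exp\big(-\frac14(R/\rho-1-2\sqrt\kappa)_+^2\big)$.*

*Proof* On $\{k<\tau\}$, Lemma 2(iii) gives

$$\mathbb E[\Delta_{k+1}\mid i_0,\dots,i_{k-1}]\le\Big(1-\frac1{N\kappa}\Big)\Delta_k, \tag{9}$$

and (i) follows.

For (ii), fix $\lambda>0$ and define

$$P_i^k:=\sum_{j<k}\|x_i^{j+1}-x_i^j\|,\qquad U_k:=\frac{2\Delta_k}{\underline c},\qquad S_k:=\Big(U_k+\sum_{i=1}^N(P_i^k)^2\Big)^{1/2},$$

$$W_k:=\exp\big(\lambda S_k+\lambda^2U_k+2\lambda\sqrt{\kappa U_k}\big).$$

We claim that $W_{\min\{k,\tau\}}$ is a supermartingale.

Condition on $i_0,\dots,i_{k-1}$ and suppose that $k<\tau$. Use the notation of Lemma 2 at $x=x^k$, and put $\delta_i:=\sqrt{2D_i/\underline c}$. That lemma gives

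$$\|d_i\|\le\delta_i,\qquad\delta_i^2\le U_k\le\kappa\|\delta\|^2.$$

If $\delta=0$, then $W_{k+1}=W_k$. Otherwise $S_k>0$, and the vector with entries $\nu_i:=P_i^k/S_k$ has norm at most one. When $i_k=i$, we have $U_{k+1}=U_k-\delta_i^2$ and

$$S_{k+1}^2=S_k^2+2P_i^k\|d_i\|+\|d_i\|^2-\delta_i^2\le(S_k+\nu_i\delta_i)^2,$$

$$\sqrt{U_k}-\sqrt{U_{k+1}}\ge\frac{\delta_i^2}{2\sqrt{U_k}}\ge\frac{\delta_i^2}{2\sqrt\kappa\,\|\delta\|}.$$

With $v:=\lambda\delta$, these relations give

$$W_{k+1}\le W_k\exp\big(\nu_iv_i-v_i^2-v_i^2/\|v\|\big).$$

Averaging over $i$ and applying Lemma 3 proves the claim.

Since $S_k\ge\|x^k-x^0\|$, we have $W_\tau\ge e^{\lambda R}$ on $\{\tau<\infty\}$. Also $S_0=\sqrt{U_0}=\rho$. Ville's inequality therefore gives

$$\mathbb P(\tau<\infty)\le\exp\big(-\lambda\rho(R/\rho-1-2\sqrt\kappa)+\lambda^2\rho^2\big).$$

If $R/\rho>1+2\sqrt\kappa$, choose $\lambda\rho=\frac12(R/\rho-1-2\sqrt\kappa)$. Otherwise (ii) is trivial. □

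If all sample paths lie in one ball, then $\tau=\infty$ for large $R$. In that case Propositions 2(i) and 3(i) recover [18, Corollary 1].

### 3.2 Convergence of the R-BCPGM Under Metric Subregularity

We come to the main result.

**Theorem 1** (Convergence rates without bounded iterates) *Suppose that (4) holds and that $\partial F$ is metrically subregular at $(y,0)$ for all $y\in K$, or more generally that (8) holds. With $a,b$ from (8), put*

$$\alpha:=2(1+\bar ca),\qquad\beta:=2\bar cb\rho,\qquad\kappa_0:=(\sqrt\alpha+2\beta)^2+2\beta,\qquad\kappa_1:=4\beta.$$

*Then the R-BCPGM has the following properties.*

*(i) For every $t\ge0$,*

$$\mathbb P\Big(\sup_k\|x^k-x^0\|>\rho\big(2+4\sqrt\alpha+4\beta+4\sqrt t\big)\Big)\le e^{-t}.$$

*(ii) For every $t\ge0$, with probability at least $1-2e^{-t}$,*

$$\Delta_k\le\Delta_0\exp\Big(t-\frac k{N(\kappa_0+\kappa_1\sqrt t)}\Big),\qquad\forall k=0,1,2,\dots$$

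*In particular, $x^k$ almost surely converges R-linearly to a point of $\mathcal X$.*

*(iii) If $b>0$, then*

$$\mathbb E[\Delta_k]\le2\Delta_0\exp\Big(-\min\Big\{\frac k{2N\kappa_0},\Big(\frac k{2N\kappa_1}\Big)^{2/3}\Big\}\Big),\qquad\forall k=0,1,2,\dots$$

*If $b=0$, then $\mathbb E[\Delta_k]\le(1-\frac1{N\alpha})^k\Delta_0$.*

*Proof* By Proposition 2(ii), it suffices to work with (8). Given $t\ge0$, put $u:=2+4\sqrt\alpha+4\beta+4\sqrt t$. Proposition 3 applies with $R=\rho u$ and $Q=a+bR$, for which

$$\kappa=\alpha+\beta u=\kappa_0+\kappa_1\sqrt t.$$

We have $2\sqrt\kappa\le2\sqrt\alpha+2\sqrt{\beta u}\le2\sqrt\alpha+2\beta+u/2$. Hence $u-1-2\sqrt\kappa\ge2\sqrt t$, and so $\mathbb P(\tau<\infty)\le e^{-t}$. This proves (i).

Ville's inequality gives $\mathbb P(\sup_kZ_k\ge e^t\Delta_0)\le e^{-t}$. Outside this event and $\{\tau<\infty\}$, the estimate in (ii) holds. Letting $t\to\infty$ shows that $\Delta_k$ decays geometrically on almost every path. By Lemma 2(i), $\|x^{k+1}-x^k\|^2\le2\Delta_k/\underline c$, so $x^k$ converges R-linearly on such a path. Its limit lies in $\mathcal X$ because $F$ is lsc.

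For (iii), Proposition 3(i) and $\Delta_k\le\Delta_0$ give

$$\mathbb E[\Delta_k]\le\Delta_0\big(e^{-k/(N\kappa)}+e^{-t}\big).$$

Let $t$ be the minimum in the statement. Then $t\kappa=\kappa_0t+\kappa_1t^{3/2}\le k/N$, so the right-hand side is at most $2\Delta_0e^{-t}$. If $b=0$, then (9) holds at every step with $\kappa=\alpha$. □

**Remark 1** Let $0<\varepsilon<\Delta_0$ and $0<\delta<1$. By (ii), a single run has $\Delta_k\le\varepsilon$ with probability at least $1-\delta$ as soon as

$$k\ge N\Big(\kappa_0+\kappa_1\sqrt{\log(2/\delta)}\Big)\log\frac{2\Delta_0}{\varepsilon\delta}.$$

### 3.3 Linear Convergence Under Sampling Without Replacement

The loss in Theorem 1(iii) disappears if every block is visited in every sweep. The next result covers random permutations and the proximal alternating linearized minimization (PALM) algorithm [3].

**Proposition 4** *Let (8) hold, and let $\nabla f$ be $L$-Lipschitz on $\operatorname{dom}g$. Perform the updates (2) so that $(i_{jN},\dots,i_{jN+N-1})$ is a permutation of $\{1,\dots,N\}$ for each $j$. Then $\Delta_{jN}\le\sigma^j\Delta_0$ for some $\sigma\in(0,1)$ that does not depend on the permutations.*

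*Proof* Put $y^j:=x^{jN}$. Lemma 2(i) and the optimality conditions for (2) give

$$\Delta(y^j)-\Delta(y^{j+1})\ge\tfrac{\underline c}2\|y^{j+1}-y^j\|^2,\qquad\operatorname{dist}(0,\partial F(y^{j+1}))\le(\bar c+\sqrt NL)\|y^{j+1}-y^j\|.$$

By (5) and (8), $\Delta(x)\le(a+b\|x-x^0\|)\operatorname{dist}^2(0,\partial F(x))$ at $x=y^{j+1}$. With $H:=2(\bar c+\sqrt NL)^2/\underline c$, it follows that

$$\Delta(y^{j+1})\le\Big(1-\frac1{1+H(a+b\|y^{j+1}-x^0\|)}\Big)\Delta(y^j). \tag{10}$$

The squares $\|y^{j+1}-y^j\|^2$ sum to at most $\rho^2$, so $\|y^j-x^0\|\le\rho\sqrt j$. Then (10) yields $\Delta(y^j)\le\Delta_0e^{-\gamma\sqrt j}$, where $\gamma:=1/(1+H(a+b\rho))$. This in turn gives the uniform bound

$$\|y^j-x^0\|\le\rho\sum_{l\ge0}e^{-\gamma\sqrt l/2}<\infty.$$

Inserting it into (10) completes the proof. □

## 4 Calculus of the Constants for Structured Convex Models

We now consider the loss functions studied in [18].

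**Assumption 2** *$f(x)=h(Ax)+\langle q,x\rangle$, where $h$ is a proper lsc convex function with open domain. It is differentiable on $\operatorname{dom}h$ and strongly convex on each compact convex subset of $\operatorname{dom}h$.*

In both scenarios for which [18, Theorems 2 and 3] establish (3), the solution set is polyhedral. Theorem 1 therefore applies to all of these problems with separable $g$, from every starting point.

We compute the constants for the group LASSO regularizer $g(x)=\sum_i\omega_i\|x_i\|$, where the weights $\omega_i\ge0$ are not all zero. The argument follows the pattern of [5, 20], keeping track of the dependence on $\|x\|$.

Fix $\bar x\in\mathcal X$, and put $\bar y:=A\bar x$ and $\bar\zeta:=A^T\nabla h(\bar y)+q$. Optimality gives $\|\bar\zeta_i\|\le\omega_i$ and $\omega_i\|\bar x_i\|+\langle\bar\zeta_i,\bar x_i\rangle=0$. Hence

$$\Delta(x)=B(Ax)+\sum_{i=1}^N\varphi_i(x_i), \tag{11}$$

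where

$$B(y):=h(y)-h(\bar y)-\langle\nabla h(\bar y),y-\bar y\rangle\ge0,\qquad\varphi_i(v):=\omega_i\|v\|+\langle\bar\zeta_i,v\rangle\ge0.$$

The function $B$ vanishes only at $\bar y$. The zero set $C_i$ of $\varphi_i$ is the whole space if $\omega_i=0$, the origin if $\|\bar\zeta_i\|<\omega_i$, and the ray generated by $-\bar\zeta_i$ otherwise. Thus $\mathcal X=\{x\mid Ax=\bar y,\ x_i\in C_i\ \forall i\}$ is polyhedral. We need three constants.

- By Hoffman's error bound, there is $\theta>0$ with
$$\operatorname{dist}^2(x,\mathcal X)\le\theta^2\Big(\|Ax-\bar y\|^2+\sum_i\operatorname{dist}^2(x_i,C_i)\Big),\qquad\forall x. \tag{12}$$
- The set $\{B\le\Delta_0\}$ is a compact convex subset of $\operatorname{dom}h$, because $B$ is lsc and convex with a unique minimizer. Let $\sigma$ be a strong convexity modulus of $h$ on it.
- For $\omega_i>0$, put $\gamma_i:=\omega_i-\|\bar\zeta_i\|$ if this number is positive, and $\gamma_i:=\omega_i/2$ otherwise. Let $\gamma$ be the least of the $\gamma_i$.

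**Theorem 2** (Group LASSO) *Let Assumption 2 hold, and let $g$ be the group LASSO regularizer. Then (8), and hence the conclusions of Theorem 1, hold with*

$$a=\theta^2\Big(\frac2\sigma+\frac{\|x^0\|}\gamma\Big),\qquad b=\frac{\theta^2}\gamma.$$

*If $q\in\operatorname{range}A^T$, then the expected gap converges linearly.*

*Proof* For $\omega_i>0$ we have

$$\gamma_i\operatorname{dist}^2(v,C_i)\le\|v\|\varphi_i(v).$$

This is clear when $C_i=\{0\}$. When $C_i$ is a ray, it follows from the identity $\big\|v+\|v\|\bar\zeta_i/\omega_i\big\|^2=2\|v\|\varphi_i(v)/\omega_i$. For $x\in\mathcal L$ we also have $\|Ax-\bar y\|^2\le2B(Ax)/\sigma$. Thus (11) and (12) give

$$\operatorname{dist}^2(x,\mathcal X)\le\theta^2\max\{2/\sigma,\|x\|/\gamma\}\,\Delta(x),\qquad\forall x\in\mathcal L,$$

which proves the first assertion. Since $\Delta>\Delta_0$ outside $\mathcal L$, Proposition 1 also shows that $\partial F$ is metrically subregular at every solution.

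Now let $q\in\operatorname{range}A^T$. If $Ar=0$, then $\langle\bar\zeta,r\rangle=0$, and so $\sum_i\varphi_i(r_i)=\sum_i\omega_i\|r_i\|$. The recession cone of $\mathcal X$ is therefore the subspace $\{r\mid Ar=0,\ r_i=0\text{ if }\omega_i>0\}$. Proposition 2(iii) and Theorem 1(iii) give the linear rate. □

**Remark 2** The modulus given in [18, Theorem 9] for the group LASSO on the ball of radius $M$ grows at least quadratically in $M$. By Proposition 2(ii) and Example 1, the optimal worst-case order is $M$.

## 5 Sharpness of the Convergence Rates

In this section the step sizes are constant, $c_i^k=c_i$. For $y\in\operatorname{dom}g$, put

$$V_y(x):=\tfrac12\|x-y\|_c^2+F(x)-F(y).$$

Lemma 2(ii) says that $\sum_i(V_y(x^{[i]})-V_y(x))\le F(y)-F(x)$. Equivalently,

$$\mathbb E[V_y(x^{k+1})\mid i_0,\dots,i_{k-1}]\le V_y(x^k)-\tfrac1N\big(F(x^k)-F(y)\big). \tag{13}$$

Inequalities of this form underlie the $O(1/k)$ analysis in [9, 15]. We use (13) to produce unfavorable index sequences without computing the iterates.

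**Lemma 4** *Let $S$ be a nonempty set of blocks, let $x,y\in\operatorname{dom}g$ agree outside $S$, and let $\eta>0$. If $m\ge0$ is an integer with $m\ge NV_y(x)/\eta$, then some sequence of $m$ updates of blocks in $S$ leads from $x$ to a point $x'$ with $F(x')\le F(y)+\eta$.*

*Proof* Run the R-BCPGM from $x$ on the problem in which the blocks outside $S$ are fixed. Sum (13) for this problem, and use the monotonicity of $F(x^k)$ together with $V_y\ge F-F(y)$. This gives

$$(1+m/|S|)\,\mathbb E[F(x^m)-F(y)]\le V_y(x)\le m\eta/N.$$

The expectation is thus at most $\eta$, and some realization has the required property. □

### 5.1 A Group LASSO Problem with Exact Exponent 2/3

For $t\in\mathbb R$ and a vector $w$, let $\varphi(t,w):=\sqrt{t^2+\|w\|^2}-t$. Squaring shows that

$$\varphi(t,w)\le\frac{\|w\|^2}{2t}\ \text{ if }t>0,\qquad\qquad\varphi(t,w)\le\frac1{20}\ \Longrightarrow\ t\ge10\|w\|^2-1. \tag{14}$$

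Take six blocks, $x_1,x_2,x_4,x_5,x_6\in\mathbb R^2$ and $x_3=(t,z,u)\in\mathbb R^3$. Let

$$\mathbf e:=\begin{pmatrix}1\\0\end{pmatrix},\qquad G:=\begin{pmatrix}4&2\\0&2\end{pmatrix},$$

and define

$$\begin{aligned}F(x):={}&\varphi(x_1)+\varphi(x_2)+\varphi(x_3)+\tfrac12\|Gx_1+x_2-x_4\|^2\\&+\tfrac12\|x_1+Gx_2-x_5\|^2+\tfrac12\|x_1-z\mathbf e-x_6\|^2.\end{aligned} \tag{15}$$

This is a group LASSO problem satisfying Assumption 2. Here $h=\frac12\|\cdot\|^2$, $g(x)=\|x_1\|+\|x_2\|+\|x_3\|$, and $\langle q,x\rangle$ is minus the sum of the first coordinates of $x_1,x_2,x_3$. We have $F^*=F(0)=0$. The starting point is

$$x_3^0=(1,0,1),\qquad x_4^0=(15000,150),\qquad x_1^0=x_2^0=x_5^0=x_6^0=0. \tag{16}$$

**Theorem 3** (Optimality of Theorem 1) *Apply the R-BCPGM to (15) from (16), with any constants $c_i\ge L_i$. There is $\Lambda>0$ such that the following hold.*

*(i) For every $R\ge1$, with probability at least $e^{-\Lambda R^2}$, one has $\sup_k\|x^k\|\ge R$ and*

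$$\Delta_k\ge\frac1{k+1}\exp\Big(-\Lambda R^2-\frac{2k}R\Big),\qquad\forall k=0,1,2,\dots$$

*(ii) $\mathbb E[\Delta_k]\ge\exp(-\Lambda k^{2/3})$ for all $k\ge1$.*

Together with Theorem 2, this gives $\mathbb E[\Delta_k]=\exp(-\Theta(k^{2/3}))$. In the rest of this subsection, $\Lambda$ denotes a constant that depends only on the $c_i$ and may increase from line to line.

The task is to reach distance $R$ in $O(R^2)$ updates. By Lemma 2(i) this is the fastest possible order. We achieve it by passing a vector back and forth between $x_1$ and $x_2$, approximately multiplying it by $G$ each time. This makes the vector long while $\varphi$ stays of order one on it. A last phase uses the remaining gap to move $x_3$.

For $r\ge100$ let

$$\Omega_r:=\{(T,Z)\mid r+40\le Z\le2r-40,\quad r^2+40\le T+Z\le2r^2-40\}.$$

Every $s=(T,Z)\in\Omega_r$ satisfies $T\ge r^2-2r$ and $\|s\|\le2r^2-40$. The matrix $G$ doubles $Z$ and multiplies $T+Z$ by four. Hence

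$$s\in\Omega_r,\quad\|s'-Gs\|\le40\quad\Longrightarrow\quad s'\in\Omega_{2r}. \tag{17}$$

For $i\in\{4,5\}$, we say that $x\in\mathcal L$ is *in state $(i,r)$* if $x_3=(1,0,1)$, $x_i\in\Omega_r$, and every block of $x$ has norm at most $2r^2$. The point (16) is in state $(4,100)$.

**Lemma 5** *From any point in state $(i,r)$, some sequence of at most $\Lambda r^8$ updates leads to a point in state $(9-i,2r)$. If $i=5$, the new point also satisfies $\operatorname{dist}(x_6,\Omega_r)\le8$.*

*Proof* Write $(v,w,s,s')$ for $(x_1,x_2,x_4,x_5)$ if $i=4$, and for $(x_2,x_1,x_5,x_4)$ if $i=5$. We never update $s$ or $x_3$. In both cases the objective becomes

$$\varphi(v)+\varphi(w)+\varphi(x_3)+\tfrac12\|Gv+w-s\|^2+\tfrac12\|v+Gw-s'\|^2+\tfrac12\|x_1-x_6\|^2.$$

Define

$$\nu:=\frac{s+\mathbf e}{\|s+\mathbf e\|}=:(1-\delta,\sigma),\qquad\xi:=\nu-\mathbf e=(-\delta,\sigma),\qquad p:=s-\xi=(\|s+\mathbf e\|-1)\nu.$$

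Since $s\in\Omega_r$, we have $\frac1{2r}\le\sigma\le\frac3r$ and $0\le\delta\le1$. The identity $\sigma^2=2\delta-\delta^2$ gives $\sigma^2/2\le\delta\le\sigma^2$ and $\|\xi\|^2=2\delta\le1$. It also gives

$$\|\mathbf e+G^T\xi\|^2=(1-4\delta)^2+4(\sigma-\delta)^2=1-8\delta(\sigma-2\delta)\le1-2\sigma^3.$$

Therefore, for all $v,w\in\mathbb R^2$,

$$\varphi(v)-\langle G^T\xi,v\rangle\ge\sigma^3\|v\|\ge\frac{\|v\|}{8r^3},\qquad\varphi(w)-\langle\xi,w\rangle=\|w\|-\langle\nu,w\rangle\ge0, \tag{18}$$

and $\varphi(p)=\langle\xi,p\rangle$.

Let $y$ be the point with the given $s$ and $x_3$, and with $v=0$, $w=p$, $s'=Gp$ and $x_6=x_1$. Expanding $\|Gv+w-p-\xi\|^2$ shows that, for every point $x'$ with the given $s$ and $x_3$,

$$\begin{aligned}F(x')-F(y)={}&\big[\varphi(v)-\langle G^T\xi,v\rangle\big]+\big[\varphi(w)-\langle\xi,w\rangle\big]\\&+\tfrac12\|Gv+w-p\|^2+\tfrac12\|v+Gw-s'\|^2+\tfrac12\|x_1-x_6\|^2,\end{aligned} \tag{19}$$

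where the blocks on the right are those of $x'$. All five terms are nonnegative by (18).

The initial point $x$ and the point $y$ have norm at most $\Lambda r^2$, and $F(x)-F(y)\le F(x^0)$. Thus $V_y(x)\le\Lambda r^4$. By Lemma 4 with $\eta=r^{-4}$, at most $\Lambda r^8$ updates lead to a point at which (19) is at most $r^{-4}$.

At that point $\|v\|\le8/r\le1$, and each of the three norms in the second line of (19) is at most one. Since $\|G\|\le5$,

$$\|w-s\|\le1+\|Gv\|+\|\xi\|\le7,\qquad\|s'-Gs\|\le1+\|v\|+5\|w-s\|\le37.$$

By (17), $s'\in\Omega_{2r}$. Every other block has norm at most $2r^2$, so the new point is in state $(9-i,2r)$. If $i=5$, then $x_1=w$ and hence $\|x_6-s\|\le8$. □

**Lemma 6** *For every $R\ge1$, some sequence of at most $\Lambda R^2$ updates leads from (16) to a point with $t\ge R$.*

*Proof* Let $r$ be the least number of the form $200\cdot4^j$, $j\ge0$, with $r^4\ge R$. Then $r^4\le200^4R$. Apply Lemma 5 successively to the states $(4,100),(5,200),(4,400),\dots,(5,r)$. The bounds on the numbers of updates form a geometric series with sum at most $\Lambda r^8$. We arrive at a point $x\in\mathcal L$ whose blocks have norm at most $8r^2$ and for which

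$$x_6=(T,Z),\qquad0\le T\le2r^2,\qquad r+1\le Z\le2r.$$

From now on we do not update $x_6$. Define $y$ by

$$y_1=x_6+100r^2\mathbf e,\quad y_2=0,\quad y_3=(10^6r^4,100r^2,0),\quad y_4=Gy_1,\quad y_5=y_1,\quad y_6=x_6.$$

The three squares in (15) vanish at $y$, so (14) gives $F(y)\le\frac1{50}+\frac1{200}=\frac1{40}$. Moreover $V_y(x)\le\Lambda r^8$. By Lemma 4 with $\eta=\frac1{40}$, at most $\Lambda r^8$ further updates lead to a point where $F\le\frac1{20}$.

Write $x_1=(T',Z')$ and $x_3=(t,z,u)$ at this point. The last square in (15) gives $|Z'-Z|\le1$ and $|T'-z-T|\le1$. Thus $Z'\ge r$, and (14) applied to $x_1$ gives $T'\ge10r^2-1$. It follows that $z\ge8r^2-2\ge r^2$. Finally, (14) applied to $x_3$ gives $t\ge10r^4-1\ge R$. □

*Proof of Theorem 3* Put $\gamma:=1/c_3$. Then $\gamma\le1$, since $L_3\ge1$. The partial derivatives of $f$ with respect to $t$ and $u$ are $-1$ and $0$. An update of the third block therefore replaces $(t,z,u)$ by

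$$(t^+,z^+,u^+)=(1-\gamma/\|w\|)_+\,w,\qquad\text{where }w=(t+\gamma,\tilde z,u)\text{ for some }\tilde z.$$

If $t>0$, the scalar factor lies in $[t/(t+\gamma),1]$. For $t,u>0$ this gives

$$t\le t^+\le t+1,\qquad e^{-1/t}u\le u^+\le u.$$

Write $x_3^k=(t_k,z_k,u_k)$. On every path, $t_k$ is nondecreasing and $0<u_k\le1\le t_k\le k+1$. Hence

$$\Delta_k\ge\varphi(x_3^k)\ge\sqrt{t_k^2+u_k^2}-t_k\ge\frac{u_k^2}{3t_k}\ge\frac1{3(k+1)}\exp\Big(-2\sum_{j<k}\frac1{t_j}\Big).$$

Let $m\le\Lambda R^2$ be the length of the sequence in Lemma 6. With probability $6^{-m}$, the first $m$ random indices coincide with this sequence. On that event $t_j\ge R$ for $j\ge m$, so $\sum_{j<k}1/t_j\le m+k/R$ for all $k$. This proves (i). Part (ii) follows by taking $R=k^{1/3}$. □

**Remark 3** Part (i) shows that the order $\sqrt t$ cannot be improved in Theorem 1(i) or (ii). The iterates in this example are almost surely bounded, so almost sure boundedness does not suffice in [18, Corollary 1]. By Proposition 4, PALM and the random permutation method converge linearly on the same problem.

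**Remark 4** Unpenalized blocks are not essential. Split $x_4,x_5,x_6$ into six scalar blocks, and add the term $|s|-s$ to (15) for each such scalar $s$. All nine weights then equal one. The new terms are nonnegative and vanish at every comparison point $y$ used above, so the proof goes through with nine blocks in place of six.

**Remark 5** The dependence on $N$ in Theorem 1(iii) is also optimal. Append $N-6$ scalar blocks with objective $\frac12x_i^2$, starting value $0$ and $c_i=1$. The constants $\kappa_0,\kappa_1$ can be chosen independently of $N$. The number of updates of the original blocks among the first $k$ has mean $6k/N$. Since $\Delta_0\ge1$ and $m\mapsto\exp(-\Lambda m^{2/3})$ is convex, Jensen's inequality gives $\mathbb E[\Delta_k]\ge\exp(-\Lambda(6k/N)^{2/3})$.

### 5.2 Solution Sets Without a Motzkin Decomposition

**Theorem 4** (No improvement on $o(1/k)$ in general) *Let $\eta_k>0$ and $\eta_k\to0$. There is a convex function $f$ on $\mathbb R^2$ with $1$-Lipschitz gradient and minimum value $0$, for which $\nabla f$ is bounded metrically subregular and the following holds. The R-BCPGM with $g=0$, $N=2$, $c_1=c_2=1$ and $x^0=0$ satisfies*

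$$\mathbb E[f(x^k)]\ge\eta_k/k\quad\text{for infinitely many }k.$$

*Proof* For $x=(t,z)$, put $\ell_j(x):=j-t-j^2z$ and

$$f(x):=\frac12\sum_{j\ge1}\frac{w_j}{j^4}\,\ell_j(x)_+^2,$$

where $w_1=\frac14$ and the numbers $0<w_j\le w_{j-1}/2$ are chosen below. We have $\sum_{j\ge J}w_j\le2w_J$ and $\|\nabla\ell_j\|^2\le2j^4$. So $f$ is finite and convex, and its gradient is Lipschitz with constant $2\sum_jw_j\le1$. The solution set is $\mathcal X=\{x\mid\ell_j(x)\le0\ \forall j\}$. It contains $(0,1)$ and lies in $\{z>0\}$.

We first verify subregularity. Let $\bar x=(\bar t,\bar z)\in\mathcal X$, and let $U$ be the closed ball of radius $\bar z/2$ about $\bar x$. There is $j_0$ such that $\ell_j<0$ on $U$ for all $j>j_0$. The projection of $x\in U$ onto the polyhedron $\{\ell_j\le0,\ j\le j_0\}$ lies in $U$ by nonexpansiveness, and hence in $\mathcal X$. Hoffman's error bound now gives quadratic growth on $U$. By Propositions 1 and 2(i), $\nabla f$ is bounded metrically subregular.

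Next we choose the weights. Set $k_1:=1$. For $J\ge2$, given $w_{J-1}$ and $k_{J-1}$, put

$$\delta_J:=\frac1{6J^2},\qquad m_J:=\Big\lceil\frac{J^5}{\delta_Jw_{J-1}}\Big\rceil.$$

Choose an integer $k_J>\max\{k_{J-1},m_J\}$ so large that

$$w_J:=\frac{\delta_J^2}{2k_J}\le\frac{w_{J-1}}2\qquad\text{and}\qquad\eta_{k_J}\le\frac{2^{-m_J}\delta_J^2}{16J^4}. \tag{20}$$

Fix $J\ge2$, and write $\delta=\delta_J$ and $y=(J-1,0)$. As long as only $t$ is updated, $z$ stays zero and

$$t^+=t+\sum_jw_jj^{-4}(j-t)_+.$$

For $0\le t\le J-1-\delta$, this gives

$$t+w_{J-1}J^{-4}\delta\le t^+\le J-1+2w_J\le J-1+\delta.$$

Hence, after some number $m\le m_J$ of such updates, $\|x^m-y\|\le\delta$. Splitting the series for $f$ at $j=J$ gives

$$f(x^m)\le\delta^2/4+w_J\le\delta^2,\qquad f(y)\le w_J.$$

The event that the first $m$ updates all concern $t$ has probability $2^{-m}$. Let $\mathbb E'$ denote expectation conditional on this event. Summing (13) from $m$ to $k_J-1$ and using $f\ge0$, we obtain

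$$\tfrac12\mathbb E'\|x^{k_J}-y\|^2\le\tfrac12\delta^2+f(x^m)+\tfrac12k_Jf(y)\le2\delta^2.$$

Since $\ell_J(y)=1$, it follows that $\mathbb E'[\ell_J(x^{k_J})]\ge1-2\sqrt2J^2\delta\ge\frac12$. Jensen's inequality then gives $\mathbb E'[f(x^{k_J})]\ge w_J/(8J^4)$. By (20),

$$\mathbb E[f(x^{k_J})]\ge\frac{2^{-m_J}\delta^2}{16J^4k_J}\ge\frac{\eta_{k_J}}{k_J}.$$

This holds for every $J\ge2$. □

## 6 Conclusion

Once boundedness of the iterates is no longer assumed, the worst-case expected rate of the R-BCPGM under metric subregularity depends on the solution set.

- If $\mathcal X$ is a compact convex set plus a subspace, the rate is linear.
- If $\mathcal X$ is a compact convex set plus a cone, the rate is $\exp(-\Theta(k^{2/3}))$. Reaching distance $R$ has probability $\exp(-\Theta(R^2))$ in the worst case, and the gap then decays like $\exp(-\Theta(k/R))$. The two effects balance at $R=k^{1/3}$, and a group LASSO problem realizes both.
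- For arbitrary $\mathcal X$, the $o(1/k)$ rate of general convex problems cannot be improved.

## Appendix

*Proof of Lemma 3* Put $B:=1+1/\|v\|$, $p_i:=\nu_i^2/(2B)$ and $q_i:=Bv_i^2/2$. Since $\nu_iv_i\le p_i+q_i$, the $i$th exponent satisfies $\nu_iv_i-Bv_i^2\le p_i-q_i$. Moreover,

$$e^{p_i-q_i}-1=(e^{p_i}-1)e^{-q_i}-(1-e^{-q_i})\le(e^{p_i}-1)-(1-e^{-q_i}).$$

Let $P:=\sum_ip_i$ and $Q:=\sum_iq_i$. Then $P\le1/(2B)<1$ and $Q\ge\|v\|/2$. On $[0,\infty)$, the function $e^s-1$ is superadditive and $1-e^{-s}$ is subadditive. Hence

$$\sum_i(e^{p_i}-1)\le e^P-1\le\frac P{1-P}\le\frac1{2B-1}=\frac{\|v\|}{\|v\|+2},$$

$$\sum_i(1-e^{-q_i})\ge1-e^{-Q}\ge\frac Q{1+Q}\ge\frac{\|v\|}{\|v\|+2}.$$

Subtracting gives $\sum_i(e^{p_i-q_i}-1)\le0$. □
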